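# On the Rate of the Convex Minorant Algorithm for Random Interval Censored Data

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how the local rate of the convex minorant algorithm for interval censored data depends on the sample size $n$. On the scale on which the event time is uniform, let the two inspection times have a positive Lipschitz density on a triangle $\alpha\le t\le u\le\beta$, where $0<\alpha<\beta<1$. Then, with probability tending to one, the root-convergence factor falls short of one by an amount of exact order $\ln\ln n/(\ln n)^2$. The corresponding spectral gap of the EM algorithm is $O(n^{-2/3}\ln n)$.

*Key words and phrases.* Interval censoring, convex minorant, Newton–Jacobi method, spectral gap, random network.

## 1 Introduction

The non-parametric maximum likelihood estimator (NPMLE) for interval censored data must be computed iteratively. Turnbull (1976) used the EM algorithm, and Groeneboom introduced the convex minorant (CM) algorithm (Groeneboom and Wellner, 1992). Aragón and Eberly (1991) identified the latter, in a reduced space, with a Newton–Jacobi iteration. They proved that its matrix $H$ has spectral radius less than one. Jongbloed (1998) proved global convergence of a version with line search, and Wellner and Zhan (1997) did so for a hybrid with EM.

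These theorems concern a fixed data set. We ask how far below one the spectral radius lies for a large random sample. We know of no earlier bound on its order in the model below.

Let $(X_i,T_i,U_i)$, $i=1,\dots,n$, be independent copies of $(X,T,U)$. Here $X$ has a continuous distribution function $F_0$ and is independent of the inspection times $T<U$. We observe $T$, $U$, and which of the three intervals determined by them contains $X$. Throughout we assume:

**(A)** For some $0<\alpha<\beta<1$, the pair $(F_0(T),F_0(U))$ has a density $h$ which is positive and Lipschitz on the closed triangle $\{\alpha\le t\le u\le\beta\}$ and zero elsewhere.

This is a non-separated design in the sense of Groeneboom and Ketelaars (2011). Only the order of the times matters, so we take $F_0(t)=t$. Each observation is then an interval $e=(e^-,e^+]$ equal to $(0,T]$, $(T,U]$ or $(U,1]$. Let $y_1,\dots,y_m$ be the values of $F$ at the ordered endpoints other than $0$ and $1$. The NPMLE is the maximizer $y^*$ of

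$$\phi(y)=\sum_e\ln\bigl(F(e^+)-F(e^-)\bigr)$$

over $S=\{0\le y_1\le\dots\le y_m\le1\}$. The root-convergence factor $R_1$ is the supremum of $\limsup_k\|y^{(k)}-y^*\|^{1/k}$ over the CM sequences converging to $y^*$. We prove that, with probability tending to one,

$$c\,\frac{\ln\ln n}{(\ln n)^2}\le 1-R_1\le C\,\frac{\ln\ln n}{(\ln n)^2},\tag{1}$$

where $c,C>0$ depend only on $\alpha,\beta,h$. The same bounds hold with the spectral radius of $H$ in place of $R_1$. Thus the slowest sequences eventually need order $(\ln n)^2/\ln\ln n$ iterations per digit. The result is local: it does not bound the time needed to come near $y^*$.

A heuristic calculation with the expected Hessian, truncated at scale $n^{-1/3}$, suggests a gap of order $1/\ln n$. The true gap is smaller because of a rare configuration. Somewhere in the sample, order $\ln n/\ln\ln n$ very short intervals lie side by side, and a fluctuation of the other data forces their masses to be unusually small. Long bare paths slow down random walks on sparse random graphs in a similar way (Fountoulakis and Reed, 2007). Here the weights of the graph depend on the NPMLE, and most of the work lies in showing that no worse configuration occurs.

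Section 2 expresses $R_1$ through a Rayleigh quotient, and section 3 collects estimates for the NPMLE. The right side of (1) is proved in section 4. Sections 5 and 6 prove the left side. The appendix proves a uniform bound for the NPMLE.

## 2 Convex Minorant Algorithm

The CM step from $y$ minimizes

$$\sum_i|\phi_{ii}(y)|\bigl(z_i-y_i+\phi_i(y)/\phi_{ii}(y)\bigr)^2$$

over $z\in S$. The minimizer consists of the slopes of a greatest convex minorant, clipped to $[0,1]$.

We call the observations *edges* and write $|e|=e^+-e^-$. An edge of the form $(T,U]$ is *inner*, and the others are *outer*. The endpoints divide $[\alpha,\beta]$ into $m+1$ gaps. Let $\hat F$ be the version of the NPMLE with atoms at the midpoints of gaps. Define

$$f_e=\frac1{\hat F(e^+)-\hat F(e^-)},\qquad W(t)=\sum_{e\ni t}f_e .$$

The Kuhn–Tucker conditions state that $W\le n$, with equality at the atoms (Gentleman and Geyer, 1994).

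A *cut* is the midpoint of a gap on which $W=n$. The intervals $I_i$ between consecutive cuts are the *blocks*. Let $x_i$ be the value of $\hat F$ on $I_i$, and let $m_i$ be the number of endpoints in $I_i$. The function $W$ increases strictly from gap to gap before the first atom, and decreases strictly after the last. Hence $0<x_i<1$. No edge has both endpoints in one block, and

$$\sum_{e^+\in I_i}f_e=\sum_{e^-\in I_i}f_e .\tag{2}$$

Thus $f$ is a flow, and $x$ is harmonic for the conductances $f_e^2$. Abrams and Kenyon (2017) study such networks in another context.

Let $v$ be a function equal to $v_i$ on $I_i$ and zero outside the blocks. Put $\nabla_ev=v(e^+)-v(e^-)$ and

$$\mathcal E(v)=\sum_ef_e^2(\nabla_ev)^2,\qquad D(v)=\sum_ef_e^2\bigl(v(e^-)^2+v(e^+)^2\bigr).$$

These are the quadratic forms of the negative Hessian of the reduced loglikelihood and of its diagonal. The Jacobi matrix $H=\mathrm{Id}-D^{-1}\mathcal E$ is nonnegative and is self-adjoint for the norm $\|v\|^2=D(v)$. Its spectral radius $\rho_+$ therefore satisfies

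$$1-\rho_+=\min_v\mathcal E(v)/D(v).$$

Merging adjacent blocks with equal $x_i$ gives a further reduction, with spectral radius $\rho_-$. The same formula gives $\rho_-$ if $v$ is required to be constant on the level sets of $\hat F$. The two reductions coincide when every cut is an atom.

**EXAMPLE.** If the $n$ edges are disjoint, then every $f_e=n$, the network is a path, and $\rho_\pm=\cos(\pi/n)$. So a bound like (1) cannot hold for all data sets.

**Lemma 1** $\mathcal E(v)\ge4\sum_im_iv_i^2$.

**Proof.** We use the standard supersolution argument, with $g=\hat F(1-\hat F)$. If an edge joins $I_i$ to a point $u$, then

$$g_i-g(u)=(1-2x_i)(x_i-\hat F(u))+f_e^{-2}.$$

By (2), the sum of $f_e^2(g_i-g(u))$ over these edges is $m_i$. Also $(\nabla_ev)^2\ge\nabla_eg\,\nabla_e(v^2/g)$, with $0/0=0$. Summation gives $\mathcal E(v)\ge\sum m_iv_i^2/g_i$, and $g_i\le1/4$. □

**Lemma 2** $\rho_-\le R_1\le\rho_+<1$.

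**Proof.** Lemma 1 gives $\rho_+<1$. The CM step solves a strictly convex quadratic program whose active constraints are linearly independent. Its solution and multipliers are therefore continuous in $y$. At $y^*$, the multiplier of a gap is $n-W$. So one step from any point near $y^*$ leaves mass only on the cuts.

From then on the errors are functions $z_k$ on the blocks. They lie in the cone $\{z:z_i\le z_{i+1}\text{ whenever }x_i=x_{i+1}\}$. If $\Pi$ is the projection on this cone, then

$$z_{k+1}=\Pi Hz_k+O(\|z_k\|^2).$$

Since $\Pi$ does not increase norms, $R_1\le\rho_+$.

For $z$ in the cone we have $\langle u,z\rangle\le\langle\Pi u,z\rangle$, with equality when $z=\Pi u$. Hence

$$\|z_{k+1}\|^2=\langle Hz_{k+1},z_k\rangle+O(\|z_k\|^3)\le\|z_{k+2}\|\,\|z_k\|+O(\|z_k\|^3).$$

The ratios $q_k=\|z_{k+1}\|/\|z_k\|$ thus satisfy $q_{k+1}\ge q_k-O(\|z_k\|)/q_k$.

Suppose $\rho_->0$, and start from $z_0=\epsilon v$, where $v$ is a unit minimizer in the formula for $\rho_-$. Both $v$ and $-v$ lie in the cone, so $q_0\ge\rho_--O(\epsilon)$. Since $\sum\|z_k\|=O(\epsilon)$, all $q_k$ are at least $\rho_--O(\epsilon)$. Let $\epsilon\to0$. □

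## 3 Estimates for the NPMLE

Put

$$\lambda=\ln n,\quad K=\lambda/\ln\lambda,\quad w=n^{-1/3},\quad a=n^{-1/1000},\quad\delta(t)=\hat F(t)-t .$$

The intervals $[\alpha,\alpha+w]$ and $[\beta-w,\beta]$ are the *layers*. **From now on, all assertions about the sample hold on an event whose probability tends to one.** Constants do not depend on $n$ or on the sample. Assumption (A) is preserved by the reflection $t\mapsto1-t$, so the mirror image of each assertion also holds.

Inner edges have intensity $n(u-t)h(t,u)$. The two kinds of outer edges have intensities $nth_1(t)$ and $n(1-u)h_2(u)$, where $h_1,h_2$ are the marginals of $h$. Note that $h_1+h_2\ge c$. For $V\subset[\alpha,\beta]$ and $r\le c$ we obtain the following means.

- The number of endpoints in $V$ has mean of order $n|V|$, even if only outer edges are counted.
- The number of edges of length at most $r$ with an endpoint in $V$ has mean $O(n|V|r^2)$.
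- The sum of $|e|^{-2}$ over the longer edges with an endpoint in $V$ has mean $O(n|V|\ln(1/r))$.
- The sum $\sum_{|e|>r}(1_V(e^-)-1_V(e^+))/|e|$ has mean $O(n|V|r)$. This improves to $O(n|V|r^2)$ if $V\subset[\alpha+r,\beta-r]$.

For the last item, observe that without truncation both terms have mean $n\int_V(h_1+h_2)$. The improvement uses the Lipschitz condition.

By Bernstein's inequality, for any prescribed family of $n^{A}$ functions $g$,

$$\Bigl|\sum_eg(e)-nEg\Bigr|\le C_A\bigl(\sqrt{\lambda nEg^2}+\lambda\sup|g|\bigr)\tag{3}$$

for all of them, outside an event of probability $1/n$. The endpoints are $n^{-3}$ apart, and so are the lengths. A polynomial grid therefore lets us apply (3) to all intervals and all thresholds $r$ at once. In particular, a count with mean $\mu$ lies between $\mu/2-C\lambda$ and $2\mu+C\lambda$. We also use the bound $\mu^k/k!$ for the probability that such a count is at least $k$.

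The next lemma is a form of the known Hellinger rate.

**Lemma 3** With integrals over $[\alpha,\beta]$,

$$\int\delta^2+\iint\frac{(\delta(u)-\delta(t))^2}{|u-t|+|\hat F(u)-\hat F(t)|}\,dt\,du\le w^2\lambda^{1/2}.$$

**Proof.** The left side is at most a constant times the squared Hellinger distance between the fitted and true densities, $p_{\hat F}$ and $p_0$, of an observation. We use van de Geer (2000), Theorem 7.4. Suppose $\Psi(\epsilon)\ge\epsilon$ bounds the bracketing entropy integral of the functions $\sqrt{(p_F+p_0)/2}$, and $\Psi(\epsilon)/\epsilon^2$ decreases. The theorem states that the distance is $O_P(\epsilon_n)$ whenever $\sqrt n\,\epsilon_n^2\ge C\Psi(\epsilon_n)$.

Monotone functions have $L_2$ bracketing entropy $C/\epsilon$. Moreover,

$$(\sqrt{p+p_0}-\sqrt{p'+p_0})^2\le C\min\{1,(p-p')^2/p_0\}.$$

So an $\epsilon$-bracket for $F$ gives a bracket of size $C\epsilon\sqrt{\ln(1/\epsilon)}$. We may take $\Psi(\epsilon)=C\epsilon^{1/2}\ln^{1/4}(1/\epsilon)$ for small $\epsilon$, and $\epsilon_n=Cw\lambda^{1/6}$. □

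**Lemma 4** There is $C_0\ge1$ such that $\delta\le C_0w$ on $[\alpha,\beta-w]$ and $\delta\ge-C_0w$ on $[\alpha+w,\beta]$.

The proof is in the appendix. Put $r_0=8C_0w$. By Lemma 4, every interval $I\subset[\alpha,\beta]$ has $\hat F$-mass at least $|I|-r_0/4$. So level sets of $\hat F$ in $[\alpha,\beta]$ are shorter than $r_0$, and $f_e\le2/|e|$ for inner edges longer than $r_0$.

For $r\ge r_0$ define

$$G_r(V)=\sum_{\substack{|e|>r\\ e^-\in V}}\Bigl(\frac1{|e|}+\frac{r_0}{|e|^2}\Bigr)-\sum_{\substack{|e|>r,\ e^+\in V\\ e^-\notin[\alpha,\alpha+w]}}\Bigl(\frac1{|e|}-\frac{r_0}{|e|^2}\Bigr).$$

This quantity does not involve $\hat F$. If $V\subset[\alpha,\beta-w]$, Lemma 4 shows that it bounds the net flow out of $V$ along edges longer than $r$:

$$\sum_{|e|>r}f_e\bigl(1_V(e^-)-1_V(e^+)\bigr)\le G_r(V).\tag{4}$$

By (3), for all intervals $V$ and all $r_0\le r\le c$,

$$G_r(V)\le C\Bigl(n|V|(r+\lambda w)+\sqrt{\lambda n|V|\ln(1/r)}+\lambda/r\Bigr).\tag{5}$$

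Call a block *regular* if $|\delta|\le2n^{-1/10}$ on it. No inner edge has $e^+\le\alpha+n^{-2/5}$, since the expected number of such edges tends to zero. Lemma 3 then gives $\hat F(e^+)\ge\alpha-n^{-1/10}$ for every inner edge. With Lemma 4 we conclude:

$$\text{a block }I_i\subset[\alpha,\beta-w]\text{ is regular if }x_i\ge\hat F(e^+)\text{ for some inner edge }e.\tag{6}$$

**Lemma 5** Every inner edge has $f_e\le C\lambda/w$, and $\sum_{e\ \rm inner}f_e^2\le n\lambda^{2-1/11}$.

**Proof.** If $|I|$ and $r$ are $O(w)$, then

$$\int_I\ \sum_{e\ni t,\ |e|\le r}f_e\ d\hat F(t)\le C\lambda,\tag{7}$$

because at most $C\lambda$ edges occur and each contributes at most one.

For the first assertion we may assume $|e|\le r_0$ and $e^-\le(\alpha+\beta)/2$. Take an atom $\tau\in e$. By (7), there is an atom $\tau'\in(\tau,\tau+r_0]$ at which the edges of length at most $r_0$ contribute at most $C\lambda/w$ to $W$. Since $W(\tau)=W(\tau')$, (4) and (5) give

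$$f_e\le C\lambda/w+G_{r_0}([\tau,\tau'))\le C\lambda/w .$$

For the sum, put $\epsilon=\lambda^{-1/10}$. Edges longer than $r_0$ contribute $O(n\lambda)$. Edges shorter than $\epsilon w$ number $O(\epsilon^2/w)$ and contribute $O(n\lambda^2\epsilon^2)$. Among the other $O(1/w)$ edges, those of mass at least $\epsilon w/100$ contribute $O(n/\epsilon^2)$.

Each remaining edge contains a *flat* cell, meaning a cell of mass below $\epsilon w/100$ in the grid of mesh $\epsilon w/2$. On a flat cell, $\int(\delta(t)-z)^2dt\ge c(\epsilon w)^3$ for every number $z$. By Lemma 4, each flat cell outside the layers contributes at least $c\lambda(\epsilon w)^3$ to the double integral of Lemma 3. So there are $O(\lambda^{-1/5}/w)$ flat cells.

For each cell of the grid of mesh $w$, count the edges of length at most $r_0$ that meet it. By Markov's inequality, the squares of these counts sum to at most $(\ln\lambda)/w$. By the Cauchy–Schwarz inequality, the remaining edges number $O(\lambda^{-1/10}\sqrt{\ln\lambda}/w)$. Each has $f_e^2\le C\lambda^2/w^2$. □

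## 4 Slow Configurations

**Theorem 6** Under (A), with probability tending to one, $1-\rho_-\le C\ln\ln n/(\ln n)^2$.

**Proof.** Put $r_1=w\lambda^{1/4}$, $r_2=n^{-1/6}$ and $k=\lfloor K/200\rfloor$. Place sites $3r_2$ apart in the middle third of $[\alpha,\beta]$. For a site $t$, let $I=[t-\sigma w,t)$ and $I'=[t,t+w/\lambda^2)$, and divide $I'$ into $k$ equal parts. Call the site *good* if:

1. each part contains exactly one edge, and no other edge of length at most $r_1$ meets $[t-r_1,t+r_1]$;
2. $Y:=w\bigl(G_{r_1}(I)-G_{r_2}(I)\bigr)\le-A\sigma\lambda$.

Here $A$ is a large constant, and $\sigma>0$ is a small constant chosen after $A$.

First let the sample size be Poisson with mean $n$. The two conditions are then independent of each other and across sites. The first has probability at least $\lambda^{-9k}\exp(-C\lambda^{3/4})\ge n^{-1/20}$.

The variable $Y$ is compound Poisson, with jumps $o(1)$, mean $O(\sigma\lambda)$, and variance $\nu$ of order $\sigma\lambda$. The cumulant function of $Y-EY$ at a fixed $s$ is thus $(s^2/2+o(1))\nu$. By the Gärtner–Ellis theorem, the second condition has probability at least $n^{-C_A\sigma}$. For small $\sigma$ this exceeds $n^{-1/20}$.

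So a good site exists except with probability $\exp(-cn^{1/15})$. Conditioning the sample size to equal $n$ multiplies this bound by at most $C\sqrt n$.

Return to fixed $n$. Condition on the edges of length at most $r_2$, and take the first good site. Then $wG_{r_2}(I)$ has conditional mean and variance $O(\sigma\lambda)$. If $A$ was chosen large enough, Chebyshev's inequality gives $wG_{r_1}(I)\le-2\sigma\lambda$. By (5), $G_{r_1}([t,\tau))\le o(\lambda/w)$ for all $\tau\in I'$.

Each of the $k$ edges $e\subset I'$ contains an atom $\tau$, which lies in no other edge of length at most $r_1$. By (4),

$$n=W(\tau)\le f_e+W(t-\sigma w)+G_{r_1}([t-\sigma w,\tau))\le f_e+n-\sigma\lambda/w .$$

Thus $f_e\ge\sigma\lambda/w$ for all $k$ edges.

Let $v$ be the indicator of the union of the level sets of $\hat F$ that meet $I'$. This union lies within $2r_0$ of $t$, so every edge with $\nabla_ev\ne0$ is longer than $r_1$. By Lemma 4 and (3),

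$$\mathcal E(v)\le C(nw\lambda+\lambda/r_1^2)\le C\lambda/w^2 .$$

On the other hand, $D(v)\ge2k\sigma^2\lambda^2/w^2$. The quotient is at most $C/(K\lambda)$. □

The same test function applies to the EM algorithm, which multiplies the mass of each gap by the current value of $W/n$.

**Corollary 7** Under (A), with probability tending to one, the Jacobian of the EM iteration at the NPMLE has an eigenvalue at least $1-Cn^{-2/3}\ln n$.

**Proof.** Let $p_j$ be the masses of the atoms. Consider perturbations $u$ of these masses with $\sum u_j=0$. They form an invariant subspace of the Jacobian, on which it is self-adjoint for the form $\sum u_j^2/p_j$. Its Rayleigh quotient is

$$1-\frac{\mathcal E(v)}{n\sum u_j^2/p_j},$$

where $v$ has jumps $u_j$. Take $v$ as in Theorem 6. It has two jumps of size one, at atoms with $p_j\le2C_0w$. □

## 5 Clusters of Blocks

In the next two lemmas, $r$ ranges over the powers of two in $[r_0,\sqrt a]$. An edge is *$r$-short* if $|e|\le r$. Put

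$$s(r)=\epsilon_0/(nr^2),$$

where $\epsilon_0$ is a small constant fixed in Lemma 9.

Call disjoint intervals $J_1,\dots,J_k\subset[\alpha,\beta]$ an *$r$-cluster* if two conditions hold. Their total length is at most $s(r)$. Each $J_j$ with $j\ge2$ contains the right endpoint of an $r$-short edge, its *link*, whose left endpoint lies in an earlier interval.

**Lemma 8** Every $r$-cluster contains the left endpoints of at most $CK$ $r$-short edges. In particular $k\le CK$. Moreover,

$$\sum_jG_r(J_j)_+\le C\lambda/r .$$

**Proof.** Suppose that a cluster contains $q$ such endpoints, and take its shortest initial segment with this property. That segment has fewer than $q$ links, so we can select $q$ of the edges including all its links. Mark their left endpoints and the right endpoints of the links.

There are $q-1$ spacings between consecutive marks within the intervals, and they sum to at most $s(r)$. The arrangement is described by listing the types of the marks, interval by interval in breadth-first order. There are at most $C^q$ such lists. Given the list, the edges are determined by one position, the $q-1$ spacings and the $q$ lengths. The expected number of configurations is therefore at most

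$$C^q(nr^2)^q\,\frac{s(r)^{q-1}}{(q-1)!}\le\frac{nC^q}{(q-1)!}.$$

This is below $1/n$ for $q=\lceil3K\rceil$, which proves the first assertion.

Now use a grid of mesh $s(r)/\lambda^{10}$. For a subfamily of a cluster, let $V$ be the union of the cells contained in its members. Let $V'$ be the union of the cells containing their ends.

Condition on the $r$-short edges, and count the possible pairs $(V,V')$. The end cells of $J_1$ can be chosen in at most $n^3$ ways. Any interval of length $2s(r)$ contains at most $C\lambda$ left endpoints of $r$-short edges. So for each later interval, the link and the two end cells can be chosen in at most $\lambda^C$ ways. Including the choice of subfamily, there are at most $n^3\lambda^{CK}\le n^{C'}$ pairs.

Under the conditioning, the longer edges are independent, and their law is that of an edge conditioned on an event of probability at least $1/2$. We can therefore apply (3) to all the pairs. As in (5), this gives $G_r(V)\le C\lambda/r$. It also shows that at most $C\lambda$ edges with $r<|e|\le r\lambda^2$ have $e^-\in V'$.

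The subfamily consists of $V$ and at most $2k$ remnants, each inside a cell of $V'$. The edges just counted contribute at most $C\lambda/r$ to the sum of $G_r$ over the remnants. By (5), $G_{r\lambda^2}\le C/(r\lambda)$ on each remnant. Apply these bounds to the subfamily on which $G_r>0$. □

Say that $e$ *feeds* a point $z$ at scale $r$ if there are distinct $r$-short edges $e=e_1,\dots,e_q$ with $|e_{i+1}^--e_i^+|\le s(r)$ for $i<q$ and $|z-e_q^+|\le s(r)$.

**Lemma 9** For every $z$, at most $CK$ edges $e$ feed $z$ at some scale $r\ge\lambda^{0.9}|e|$.

**Proof.** After replacing $s(r)$ by $2s(r)$, we may take $z$ in a grid of mesh $n^{-2}$. Suppose that there are $k=\lceil5K\rceil$ such edges. Mark them, and process them in decreasing order of scale to build a list.

Skip a marked edge that is already listed. Otherwise follow its chain until just before the first listed edge, or to the end if there is none. Append these edges in reverse order, and label them with the current scale.

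Suppose the list has $Q$ edges. Its labels are nonincreasing. An edge with label $r$ is $r$-short, and its right endpoint lies within $2s(r)$ of an *anchor*. The anchor is $z$ or the left endpoint of an earlier edge. With at most $k$ exceptions, it belongs to the immediately preceding edge. A marked edge with label $r$ has length at most $\lambda^{-0.9}r$, since its label is at least its own scale.

The labels can be chosen in at most $2^{Q+\lambda}$ ways, the marks in $2^Q$ ways, and the anchors in $2^Q(Q+1)^k$ ways. For each choice, the expected number of lists is at most $(C\epsilon_0)^Q\lambda^{-1.8k}$. Use $(Q+1)^k\le k!\exp(Q+1)$, and take $\epsilon_0$ small enough for the sum over $Q$ to converge. The total probability is at most $Cn^3k!\,\lambda^{-1.8k}\le C/n$. □

We next show that most points are not close to a cut, in a way that is stable under deletion of a few edges. A *$b$-cell* is a closed interval of the dyadic partition of $[\alpha,\beta]$ of mesh $b$. Prescribed meshes are rounded to dyadic ones. Let $\eta=n^{-0.45}$ and $k_0=2000$, and let $b$ be either $\sqrt a$ or $\lambda^{-1/22}$.

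**Lemma 10** There is a union $Z$ of $\eta$-cells, including all that contain a cut or meet a layer, with the following properties.

(i) $|Z|\le a^9$.

(ii) Let $I$ be an interval with $\lambda^2/(nb^2)\le|I|\le r_0$, and let $J$ be a $b$-cell at distance $d\ge b/2$ from $I$. Then at least $cn|I|bd$ edges join $I$ to $J\setminus Z$.

(iii) There is no sequence of $k_0$ distinct inner edges, of length at least $a^2$ and with right endpoints in $Z$, in which each $e_{i+1}^-$ is within $a^{-3}/n$ of an endpoint of $e_i$.

**Proof.** Let $\Xi(t)=\sum_{e\ni t,\,|e|>r_0}1/|e|$, and call the $n^{-2/5}$-cells *windows*. For a window $\Omega$, put $\Delta=\infty$ if $\Omega$ meets a layer or contains an endpoint of an edge of length at most $r_0$. Otherwise let $\Delta$ be a sum over the edges with an endpoint in $\Omega$. The term is $1/|e|$ if the other endpoint is in a layer, and $r_0/|e|^2$ if not. By Lemma 4, the oscillation of $W-\Xi$ on $\Omega$ is at most $\Delta$.

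For an $\eta$-cell $Q\subset\Omega$, define

$$g(Q)=\sup_\Omega\Xi-\sup_Q\Xi-\Delta .$$

Let $Z_x$ be the union of the cells with $g\le x$, and set $Z=Z_0$. A cut maximizes $W$, so any cell containing one lies in $Z$.

Put $\theta=n^{0.28}$. We prove that $|Z_\theta|\le a^9$, which gives (i). Consider a window that misses the layers. By Markov's inequality,

$$P(\Delta>\theta)\le Cn^{-1/15}+C\lambda n^{4/15}/\theta\le Cn^{-0.01}.$$

By symmetrization and Doob's inequality, the oscillation of $\Xi$ on $Q$ has second moment $O(n\eta\lambda)$. It therefore exceeds $\theta$ with probability $O(\lambda n^{-0.01})$. Outside these two events, $g(Q)\le\theta$ implies that $Q$ lies in

$$\Omega'=\{t\in\Omega:\Xi(t)\ge\sup_\Omega\Xi-3\theta\}.$$

The Kolmogorov–Rogozin inequality (Petrov, 1995) concerns a sum of $n$ independent terms, each giving probability at most $1-\pi$ to every interval of length $1/2$. It states that the sum lies in a given interval of length $\ell\ge1$ with probability at most $C\ell/\sqrt{n\pi}$. Because of the outer edges, it applies to $\Xi(t)-\Xi(t')$ with $\pi=c|t-t'|$. Hence

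$$E|\Omega'|^2\le\iint_{\Omega^2}P\bigl(|\Xi(t)-\Xi(t')|\le3\theta\bigr)\,dt\,dt'\le C|\Omega|^2n^{-0.02}.$$

So $E|Z_\theta|\le C\lambda n^{-0.01}$, and Markov's inequality gives $|Z_\theta|\le a^9$.

Deleting an inner edge of length at least $a^2$ changes each finite $g(Q)$ by at most $Ca^{-2}$. Delete at most $a^{-2}$ such edges, and let $Z'$ be the set $Z_{\theta/2}$ computed from the rest. Then

$$Z\subset Z'\subset Z_\theta .\tag{8}$$

For (ii) it suffices to treat the intervals $I$ of a grid of mesh $\lambda^2/(3nb^2)$. Delete the inner edges of length at least $b/2$ that have an endpoint in $I$. Their number is of order $n|I|$, so (8) applies. Condition on their indices and on all other edges. This fixes $Z'$. If $|Z'|\le a^9$, the deleted edges independently join $I$ to $J\setminus Z'$ with probability at least $cbd$. By Chernoff's bound, the required count fails with probability at most $\exp(-c\lambda^2)$. Sum over $I$ and $J$.

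For (iii), fix $k_0$ indices and compute $Z'$ without those observations. By (8) we may replace $Z$ by $Z'$ and assume $|Z'|\le a^9$. Each edge after the first then satisfies its constraints with conditional probability at most $Ca^6/n$. The union over indices has probability at most $n(Ca^6)^{k_0-1}\to0$. □

The last lemma of this section improves Lemma 1 for weights with small local averages.

**Lemma 11** Let $N\ge0$ be supported on regular blocks of length at least $\lambda^2/(nb^2)$, and put $\bar N(t)=b^{-1}\int_{|u-t|\le2b}N(u)\,du$. Then for every $v$,

$$n\int Nv^2\le\frac{C\sup N}{\ln(1/b)}\,\mathcal E(v)+Cn\int_{Z^c}\bar Nv^2 .\tag{9}$$

In particular, suppose $N$ is supported on regular blocks of length at least $\lambda^3/n$, with $\sup N=O(1)$ and $\int N=O(\lambda^{-1/11})$. Then

$$n\int Nv^2\le C\mathcal E(v)/\ln\lambda .\tag{10}$$

**Proof.** Each $\eta$-cell outside $Z$ lies in a regular block, so $v$ is constant on it. For a $b$-cell $J$, let $\bar v_J$ be the average of $v$ over $J\setminus Z$. This set has length at least $b/2$. Let $J^*$ be the union of the regular blocks of length at least $\lambda^2/(nb^2)$ whose midpoints lie in $J$.

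Take a $b$-cell $J'$ at distance $d\ge b$ from $J$. Let $\mathcal E_{JJ'}$ be the part of $\mathcal E(v)$ due to edges from $J\cup J^*$ to $J'$. The edges used below join regular blocks, so they have $f_e\ge c/d$. Any $\eta$-cell of $J$ is joined to any $\eta$-cell of $J'$ by at least $cn\eta^2d$ edges. By Jensen's inequality,

$$\frac{nb}d\int_{J'\setminus Z}(v-\bar v_J)^2\le\frac{2n}d\int_{J\setminus Z}\int_{J'\setminus Z}(v(t)-v(u))^2\,du\,dt\le C\mathcal E_{JJ'}.$$

For an edge joining $I_i\subset J^*$ to a point $u\in J'\setminus Z$,

$$(v_i-\bar v_J)^2\le2(\nabla_ev)^2+2(v(u)-\bar v_J)^2 .$$

Sum over these edges. Lemma 10(ii) bounds their number at each block from below, and each $\eta$-cell of $J'$ receives at most $Cn\eta bd$ of them. We obtain

$$\frac{nb}d\int_{J^*}(v-\bar v_J)^2\le C\mathcal E_{JJ'}.$$

Now sum over $J'$, using $\sum b/d\ge c\ln(1/b)$, and then over $J$. Together with $\bar v_J^2\int_{J^*}N\le2\int_{J\setminus Z}\bar Nv^2$, this proves (9).

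For (10), take $b=\lambda^{-1/22}$, so that $\bar N\le C\lambda^{-1/22}$. Every $\eta$-cell contains at least $cn\eta$ endpoints, so Lemma 1 gives $n\int_{Z^c}v^2\le C\mathcal E(v)$. □

## 6 Convergence

**Theorem 12** Under (A), with probability tending to one, $1-\rho_+\ge c\ln\ln n/(\ln n)^2$. Consequently (1) holds, and so do the same bounds for $1-\rho_-$ and $1-\rho_+$.

**Proof.** The last assertion follows from the first by Lemma 2 and Theorem 6. Replacing $v$ by $|v|$, it suffices to prove $D(v)\le CK\lambda\,\mathcal E(v)$ for $v\ge0$.

Call a set of edges *controlled* if its contribution to $D(v)$ satisfies this bound. It is enough to bound the contribution of one endpoint of each edge, since the values at the two endpoints differ by $\nabla_ev$. In particular, the edges with an endpoint outside all blocks are controlled. These include the outer edges.

*Step 1: inner edges with $f_e>1/a$.* By reflection, consider only those with $e^-\le(\alpha+\beta)/2$. Let $e^+\in I_j$, and assume $v_j>0$. Let $r=r_e$ be the power of two in $[A\lambda/f_e,\,2A\lambda/f_e)$, where $A$ is a large constant. By Lemmas 4 and 5, $r_0\le r\le2A\lambda a$ and $|e|\le r$.

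Call a block $I_i$ *eligible* if $v_i>v_j/2$ and $x_j\le x_i<x_j+r$. Eligible blocks lie within $2r$ of $e^+$, and they are regular by (6). Start from $I_j$. Adjoin, one at a time, eligible blocks that receive an $r$-short edge from a block already chosen. Stop when the total length exceeds $s(r)$, or when no block can be added.

Suppose first that the total length exceeds $s(r)$. Trim the last block to an interval containing its point of entry, so that the total is exactly $s(r)$. This gives an $r$-cluster, which has at most $CK$ members by Lemma 8. Discard the members shorter than $s(r)/\lambda$, and call the union of the others $V_e$. Then $s(r)/2\le|V_e|\le s(r)$, and so

$$f_e^2v_j^2\le C\lambda^2\,n\int_{V_e}v^2 .\tag{11}$$

Otherwise the chosen blocks themselves form an $r$-cluster $\mathcal C$. Let $\Gamma_e$ be the set of $r$-short edges with left endpoint in $\mathcal C$. By Lemma 8, $|\Gamma_e|\le CK$. Define

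$$\varphi_i=\min\{1,(2v_i/v_j-1)_+\}\,\bigl(1-(x_i-x_j)/r\bigr)_+$$

on $\mathcal C$, and $\varphi=0$ elsewhere. The formula remains valid at the right endpoint of every $e'\in\Gamma_e$, because no further eligible block can be reached. Hence

$$f_{e'}|\nabla_{e'}\varphi|\le2f_{e'}|\nabla_{e'}v|/v_j+1/r .$$

By (2), $\sum_{e'}f_{e'}\nabla_{e'}\varphi=0$. The edge $e$ contributes $f_e$ to this sum. The other $r$-short edges outside $\Gamma_e$ contribute nonnegative terms. By (4) and Lemma 8,

$$f_e\le\frac2{v_j}\sum_{\Gamma_e}f_{e'}|\nabla_{e'}v|+\frac{CK}r+\sum_{\mathcal C}G_r(I_i)_+\le\frac2{v_j}\sum_{\Gamma_e}f_{e'}|\nabla_{e'}v|+\frac{C\lambda}r .$$

The last constant does not depend on $A$, so for large $A$ the last term is at most $f_e/2$. By the Cauchy–Schwarz inequality,

$$f_e^2v_j^2\le CK\sum_{\Gamma_e}f_{e'}^2(\nabla_{e'}v)^2 .\tag{12}$$

We next bound the overlap. Suppose $z$ lies in $V_e$ or is the left endpoint of an edge of $\Gamma_e$. Then $e$ feeds $z$ at scale $r_e$, and $|z-e^+|\le2r_e$. For a given $z$, Lemma 9 allows at most $CK$ such edges with $r_e\ge\lambda^{0.9}|e|$.

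Any other such edge has $f_e>2/|e|$. So it has length at most $r_0$, and $e^+$ lies within $2\lambda^{0.9}r_0$ of $z$. The number of edges with these two properties has mean $O(\lambda^{0.9})$. By the bound $\mu^k/k!$, it is at most $CK$ for all $z$. Thus each $z$ is used by at most $CK$ edges.

It follows that the right sides of (12) sum to at most $CK^2\mathcal E(v)$.

The right sides of (11) sum to $C\lambda^2n\int Nv^2$, where $N=\sum1_{V_e}\le CK$. This weight is supported on regular blocks of length at least $c/(n\lambda^3a^2)$, so (9) applies with $b=\sqrt a$. We have $|V_e|\le Cf_e^2/(n\lambda^2)$, and Lemma 5 gives $\int\bar N\le C\lambda^{-1/11}$.

Also $\bar N(t)\le C$. Indeed, only edges with $|e^+-t|\le3b$ contribute. Those longer than $r_0$ have $\sum f_e^2\le Cnb\lambda$. The others number at most $Cb/w$, and each has $|V_e|\le Cw$. So (10) applies to $\bar N1_{Z^c}$, and

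$$n\int Nv^2\le C\Bigl(\frac K\lambda+\frac1{\ln\lambda}\Bigr)\mathcal E(v)\le\frac{CK}{\lambda}\,\mathcal E(v).$$

The edges of Step 1 are therefore controlled.

*Step 2: long edges and large blocks.* By Lemma 1, the inner edges longer than $\lambda^{-1/10}$ contribute at most $C\lambda^{1/5}\mathcal E(v)$ to $D(v)$.

Call a block *small* if $\mu_i:=n|I_i|<a^{-3}$. Suppose $I_i$ is not small, and consider the inner edges with $f_e\le1/a$ that have an endpoint in it. By (3),

$$\sum f_e^2\le\sum\min(a^{-2},4|e|^{-2})\le C\lambda m_i .$$

By Lemma 1, these edges are controlled too.

*Step 3: the remaining edges.* Call them *residual*. A residual edge joins two small blocks and has $f_e\le1/a$ and $|e|\le\lambda^{-1/10}$. Small blocks are shorter than $\eta$, so they lie in $Z$.

Let $\mathcal T_0$ be the set of residual edges with $e^-\le(\alpha+\beta)/2$. By reflection it suffices to control $\mathcal T_0$. Let $\mathcal B_k$ be the set of blocks containing a right endpoint of an edge of $\mathcal T_k$. Let $\mathcal T_{k+1}$ be the set of residual edges with left endpoint in one of these blocks.

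For $k\le k_0$, the blocks of $\mathcal B_k$ lie to the left of $(\alpha+\beta)/2+o(1)$, so they are regular by (6). An edge shorter than $a^2$ that leaves one of them has mass below $a$, and so is not residual. Lemma 10(iii) now shows that $\mathcal T_{k_0}$ is empty.

Fix $I_j\in\mathcal B_k$. Call an edge leaving $I_j$ *exceptional* if $|e|<a^2$ or $e^+\in Z$, and *ordinary* otherwise. Fewer than $k_0$ of these edges have $|e|<a^2$, since the corresponding count in an interval of length $2a^{-3}/n$ has mean $O(a)$. With Lemma 10(iii), at most $2k_0$ edges are exceptional. We claim that, for a large constant $A'$,

$$\sum_{e\text{ inner},\ e^+\in I_j}f_e^2\le C\sum_{\rm exceptional}f_e^2+C\lambda\sum_{\rm ordinary}f_e^2+C\lambda\mu_j\ln\mu_j\,1\{\mu_j>A'\lambda\}.\tag{13}$$

If $\mu_j\le A'\lambda$, at most $C\lambda$ edges leave $I_j$. Then (13) follows from (2) and the Cauchy–Schwarz inequality.

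Otherwise put $r=\sqrt{\lambda/\mu_j}$. The incoming inner edges longer than $r$ have $\sum f_e^2\le C\mu_j\ln\mu_j$. By (2), (4) and (5),

$$\sum_{e^+\in I_j,\ |e|\le r}f_e\le\sum_{e^-\in I_j,\ |e|\le r}f_e+C\sqrt{\lambda\mu_j\ln\mu_j}.$$

The sum on the right has at most $C\lambda$ terms, and (13) follows in the same way.

Multiply (13) by $v_j^2$ and sum over $\mathcal B_k$. We bound the three terms, beginning with the last.

Blocks with $A'\lambda<\mu_j\le\lambda^3$ have $\mu_j\le Cm_j$. By Lemma 1 they contribute at most $C\lambda\ln\lambda\,\mathcal E(v)$. For the blocks with $\mu_j>\lambda^3$, apply (10) to the indicator of their union, which lies in $Z$. They contribute at most $C\lambda^2\mathcal E(v)/\ln\lambda$.

For the ordinary edges, we may replace $v_j$ by $v(e^+)$ at a cost of $C\lambda\mathcal E(v)$. Outer edges then drop out. On each $\eta$-cell $Q$ outside $Z$, put

$$N=\frac1{\lambda n\eta}\sum_{e\text{ ordinary},\ e^+\in Q}f_e^2 .$$

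By (3), $N\le C$. At most $Cn|Z|$ edges start in $Z$, and the ordinary inner ones have $f_e^2\le4a^{-4}$. So $\int N\le Ca^5$. By (10),

$$\lambda\sum_{\rm ordinary}f_e^2v(e^+)^2=\lambda^2n\int Nv^2\le CK\lambda\,\mathcal E(v).$$

Finally, each exceptional edge is either already controlled or belongs to $\mathcal T_{k+1}$. Writing $\Sigma_k=\sum_{\mathcal T_k}f_e^2v(e^+)^2$, we have shown that

$$\Sigma_k\le C\Sigma_{k+1}+CK\lambda\,\mathcal E(v).$$

Since $k_0$ is fixed and $\Sigma_{k_0}=0$, the set $\mathcal T_0$ is controlled. □

## 7 Appendix

**Proof of Lemma 4.** By reflection it suffices to bound $M=\max_{[\alpha,\beta-w]}\delta$. Assume $M\ge w$, let $t_0$ be a maximizer, and put $p=M-\delta$. Note that $p(0)=p(1)=M$.

*Step 1: a crude bound.* For $y\in(\hat F(t_0)-w,\hat F(t_0)]$, the atom $\tau=\hat F^{-1}(y)$ lies in $[t_0-w,t_0]$. By (7), we can choose $y$ so that the edges of length at most $4w$ contribute at most $C\lambda/w$ to $W(\tau)$.

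Put $I=[\tau,t_0+w)$. Then $\delta\ge M-2w$ on $I$. Since $W(t_0+w)\le W(\tau)$, the net flow out of $I$ along edges longer than $4w$ is at most $C\lambda/w$. This remains true if we discard the outgoing edges that end in the right layer.

For each edge retained, let $u_e$ be its endpoint outside $I$, so that $p(u_e)\ge0$. An incoming edge has mass at least $|e|+p(u_e)-2w$. An outgoing edge has mass at most $|e|-p(u_e)+2w$. Respectively,

$$f_e\le\frac1{|e|}+\frac{4w-\frac12\min(p(u_e),|e|)}{|e|^2},\qquad f_e\ge\frac1{|e|}+\frac{p(u_e)-2w}{|e|^2}.$$

By (3), both $w\sum|e|^{-2}$ and the signed sum of the $1/|e|$ are $O(\lambda/w)$. Hence

$$\sum_e\frac{\min(p(u_e),|e|)}{|e|^2}\le\frac{C\lambda}w .\tag{14}$$

At least $cnw$ of these edges are outer, so $M\le C\lambda w$. By reflection, $|\delta|\le C\lambda w$ outside the layers.

*Step 2: an interval on which $p$ is small.* For $1\le k\le c/a$, take an interval $J_k$ of length $a$ at distance $ka$ from $I$, in the direction of the centre of $[\alpha,\beta]$. Each interval of length $w$ within $w$ of $J_k$ is joined to $I$ by at least $cnw^2ka$ edges. These have $|e|\le Cka$ and $p(u_e)\le|e|$.

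Monotonicity of $\hat F$ gives $p(u)\ge p(u')-2w$ for $u\le u'\le u+2w$. So (14) yields

$$\sum_k\frac1{ka}\int_{J_k}(p-2w)_+\le C\lambda w .$$

Since $\sum1/k\ge c\lambda$, the average of $p$ over some $J_k$ is at most $C_1w$.

*Step 3: a linear equation.* Extend $h$ symmetrically, and put

$$\kappa(t,u)=\frac{h(t,u)}{|t-u|},\qquad\kappa_0(t)=\frac{h_1(t)}t+\frac{h_2(t)}{1-t},$$

$$L\chi(t)=\kappa_0(t)\chi(t)+\int_\alpha^\beta(\chi(t)-\chi(u))\,\kappa(t,u)\,du .$$

This operator underlies the theory of smooth functionals of Geskus and Groeneboom (1999).

Let $\chi$ be smooth on $[0,1]$ and vanish at $0$ and $1$, and write $\chi[t,u]$ for its divided difference. By (2),

$$\sum_e\chi[\hat F(e^-),\hat F(e^+)]=0 .$$

The empirical distribution function of $(e^-,e^+)$ is within $C\sqrt{\lambda/n}$ of the true one. This remains so after applying the monotone map $\hat F$ to both coordinates. Integration by parts therefore bounds the integral of $\chi[\hat F(e^-),\hat F(e^+)]$ under the true law by $C\|\chi\|_{C^3}\sqrt{\lambda/n}$ in absolute value.

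Expand that integral in $\delta$. The constant term is zero. For the linear term use

$$\partial_u\chi[t,u]=\frac{\chi'(u)-\chi[t,u]}{u-t},\qquad\partial_t\chi[t,u]=\frac{\chi[t,u]-\chi'(t)}{u-t}.$$

The terms in $\chi'$ cancel, leaving $-\int\delta L\chi$. The remainder is at most $C\|\chi\|_{C^3}\int\delta^2$.

Let $\tilde\delta$ be $\delta$ truncated to $[-C\lambda w,M]$. It differs from $\delta$ only in the layers, so Lemma 3 gives $\int|\delta-\tilde\delta|\le\lambda n^{-1/2}$. Thus

$$\Bigl|\int\tilde\delta\,L\chi\Bigr|\le C\|\chi\|_{C^3}\,\lambda n^{-1/2}.$$

For an interval $J\subset[\alpha,\beta]$, let $\chi$ be $1_J$ mollified at scale $a^2$. Then $\|\chi\|_{C^3}\le Ca^{-6}$, and

$$\int|L(\chi-1_J)|\le C\int_0^1\frac{\min(z,a^2)}z\,dz\le Ca^2\lambda .$$

Consequently, for every such $J$,

$$\Bigl|\int\tilde\delta\,L1_J\Bigr|\le aw .\tag{15}$$

*Step 4: an extremal interval.* Redefine $p=M-\tilde\delta\ge0$, and put $\mu=(C_1+1)w$. As in Riesz's rising sun lemma, choose $J=[s_1,s_2]$ to maximize $\int_J(\mu-p)$. By Step 2,

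$$aw\le\int_J(\mu-p)\le\mu|J| .$$

In particular $\int_Jp\le\mu|J|$. We claim that

$$\int_J\int_{[\alpha,\beta]\setminus J}(p(t)-p(u))\,\kappa(t,u)\,du\,dt\le C\mu|J| .\tag{16}$$

By symmetry, consider only $u>s_2$. This part equals

$$\int_J(p-\mu)\,q_1+\int_{s_2}^\beta(\mu-p)\,q_2,$$

where $q_1(t)=\int_{s_2}^\beta\kappa(t,u)\,du$ and $q_2(u)=\int_J\kappa(t,u)\,dt$. Since $h$ is positive and Lipschitz, $q_1'\ge-C$ and $q_2'\le C$.

Decompose $q_1$ and $q_2$ into their superlevel sets. A component adjacent to $s_2$ makes a nonpositive contribution, by the maximality of $J$. Any other component contributes at most $\mu|J|$. The number of other components, integrated over the level, is at most $\int(q_1')_-+\int(q_2')_+\le C$. This proves (16).

By (15) and (16),

$$aw\ge\int\tilde\delta\,L1_J\ge\int_J\kappa_0(M-p)-C\mu|J|\ge(cM-C\mu)|J| .$$

Since $aw\le\mu|J|$, we conclude that $M\le C\mu\le C_0w$. □
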